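# A short correctness proof for the Antichain relabeling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Antichain algorithm of Pijls and Potharst relabels a finite data set with totally ordered class labels, using only the arcs of its violation graph. Their main result is that, for any maximum antichain of this graph, the output is monotone and has the fewest possible label changes. This paper proves that result directly, in two short paragraphs, without induction, loop invariants or auxiliary algorithms. The idea is to trace a supposed violation back to the instances from which its labels were copied. The same idea proves the correctness of their Borders algorithm. Their two theorems on the equality of outputs are then derived as consequences.

## 1 Introduction

In ordinal classification one often requires that an object which scores at least as well as another on every attribute does not land in a lower class. Observed data may break this rule. One remedy is to change class labels, preferably few, until the rule holds throughout the data set.

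Three lines of earlier work are relevant here. The first is the greedy method of Daniels and Velikova [1], which need not minimize the number of changes.

The second determines that minimum: a set of labels can be retained precisely when it contains no violation. In property testing this goes back to Dodis et al. [2] and Fischer et al. [5]; see Yoshida [9] for a recent statement. It underlies the exact methods of Feelders et al. [4], Rademaker et al. [7] and Stout [8]. The fact has a very short standard proof: give each instance the largest retained label at or below it, or the lowest class if there is none. That argument shows that an optimal repair exists, and no simplification of it is claimed here. However, it uses comparisons outside the violation graph, and in general it produces a different labeling from the one studied below.

The third is the work of Pijls and Potharst [6], whose Antichain algorithm computes an optimal repair from the labeled violation graph alone. (For isotonic regression, Feelders [3] has a result in a similar spirit: the computation splits over the components of that graph.) What needs proof is that the comparisons ignored by the algorithm do not turn into violations. The only earlier proof known to the present author is the one in [6], which has three stages:

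1. A naive algorithm is shown to be correct by a loop invariant (Theorem 1 there).
2. The Borders algorithm is shown to simulate a version of the naive algorithm, by a second invariant (Lemma 1 and Theorem 2).
3. The Antichain algorithm is shown to simulate the Borders algorithm, by a third invariant (Lemma 2 and Theorem 3).

In this paper one observation replaces all three stages. A raised label is a copy of a label below it, and a lowered label is a copy of a label above it. Any violation in the output can therefore be moved to a pair that was already a violation in the input, and there the algorithm excludes it by construction. The algorithms and the counting argument for optimality are those of [6]. The contribution is the proof of monotonicity and the derivation of the simulation theorems from it.

Section 2 fixes the notation. Section 3 contains the entire proof of the main result. Section 4, which is not needed for that proof, treats the Borders algorithm and recovers Theorems 2 and 3 of [6]. Section 5 records the runtime, and Section 6 concludes.

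## 2 Monotone data sets

A data set is a finite set $S$ of instances with a reflexive and transitive relation $\le$ and a label function $f$ into a totally ordered set. Antisymmetry is not assumed, so distinct instances may have identical attribute values.

**Definition 1** *A label function $g$ on $S$ is monotone if $x\le y$ implies $g(x)\le g(y)$.*

In particular, a monotone function gives equal labels to instances with identical attribute values.

**Definition 2** *A violation pair of $g$ is a pair $(x,y)$ with $x\le y$ and $g(x)>g(y)$.*

Let $E$ be the set of violation pairs of the original labeling $f$. Let $V$ be the set of instances occurring in these pairs, and put $M=S\setminus V$. The directed graph $G=(V,E)$ is the *violation graph*. It is transitive, because both $\le$ on instances and $>$ on labels are transitive. Throughout the paper $G$ refers to $f$; it is not updated during relabeling.

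## 3 The Antichain algorithm

An *antichain* is a subset of $V$ with no arc between its members. It is *maximal* if no vertex can be added to it, and *maximum* if it has the largest possible size. Given a maximal antichain $A$, put

$$
\begin{aligned}
U&=\{x \mid (a,x)\in E \text{ for some } a\in A\},\\
D&=\{x \mid (x,a)\in E \text{ for some } a\in A\}.
\end{aligned}
$$

The sets $A$, $U$, $D$ cover $V$ because $A$ is maximal. They are pairwise disjoint because any overlap would give an arc within $A$, directly or by transitivity.

**Algorithm 1** The Antichain algorithm [6]

1. For all $x\in M\cup A$, set $f'(x)=f(x)$.
2. For all $x\in U$, set
$$f'(x)=\max\{f'(a)\mid a\in A,\ (a,x)\in E\}.\tag{1}$$
3. For all $x\in D$, set
$$f'(x)=\min\{f'(b)\mid b\in A\cup U,\ (x,b)\in E\}.\tag{2}$$

Each of the sets in (1) and (2) contains the unchanged label of a neighbor of $x$ in $A$. Hence $f'>f$ on $U$ and $f'<f$ on $D$, while $f'=f$ elsewhere. An instance attaining the maximum in (1) or the minimum in (2) is called a *donor* of $x$.

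**Theorem 1** *For every maximal antichain $A$, the output $f'$ of Algorithm 1 is monotone. If $A$ is a maximum antichain, no monotone label function differs from $f$ on fewer instances than $f'$ does.*

**Proof** Suppose that $x\le y$ and $f'(x)>f'(y)$. If $x\in U$, replace $x$ by a donor $a\le x$, which lies in $A$. If $y\in D$, replace $y$ by a donor $b\ge y$, which lies in $A\cup U$. This preserves both $f'$-values and the relation $x\le y$. Now $x\notin U$ and $y\notin D$, so

$$f(x)\ \ge\ f'(x)\ >\ f'(y)\ \ge\ f(y).\tag{3}$$

Thus $(x,y)\in E$, and so $x\in A\cup D$ and $y\in A\cup U$. If $x\in A$, then $y\in U$ and $f'(x)$ occurs in the maximum defining $f'(y)$. If $x\in D$, then $f'(y)$ occurs in the minimum defining $f'(x)$. Either way $f'(x)\le f'(y)$, a contradiction.

The instances of $V$ on which a monotone function agrees with $f$ form an antichain. If $A$ is maximum, every monotone function therefore changes at least $|V|-|A|$ labels. Algorithm 1 changes exactly that many. □

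The theorem extends to positive weights on the instances. An antichain of maximum weight is maximal, and the last paragraph, with weight in place of size, shows that it minimizes the total weight of the relabeled instances.

As an example, take four instances $p,a_1,a_2,d$ with labels $1,2,3,4$ respectively. Let the only relations between distinct instances be $a_1\le p$, $d\le p$ and $d\le a_2$. All three are violations. The antichain $A=\{a_1,a_2\}$ is maximum, since the arcs $(a_1,p)$ and $(d,a_2)$ cover $V$. Algorithm 1 gives $f'(p)=2$ with donor $a_1$, and then $f'(d)=2$ with donor $p$.

In this example the standard extension mentioned in the introduction gives $d$ the label 1, and its mirror image gives $d$ the label 3. So neither produces the output of Algorithm 1. The example also shows why $U$ appears in (2): without it $d$ would receive the label 3, in conflict with $p$.

## 4 The Borders algorithm

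The Borders algorithm visits the instances of $V$ in an arbitrary order. When $x$ is visited, let $R$ be the set of instances of $V$ visited before it, and define

$$
\begin{aligned}
\ell'(x)&=\max\{f'(a)\mid a\in R,\ (a,x)\in E\},\\
u'(x)&=\min\{f'(b)\mid b\in R,\ (x,b)\in E\},
\end{aligned}
$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Algorithm 2** The Borders algorithm [6]

1. For all $x\in M$, set $f'(x)=f(x)$.
2. For each $x\in V$ in turn, apply the first rule that fits:
   - if $f(x)<\ell'(x)$, set $f'(x)=\ell'(x)$;
   - if $f(x)>u'(x)$, set $f'(x)=u'(x)$;
   - otherwise set $f'(x)=f(x)$.

The *naive borders algorithm* of [6] is the same procedure with $\ell'$ and $u'$ replaced by

$$
\begin{aligned}
\ell(x)&=\max\{f'(a)\mid a\in R\cup M,\ a\le x\},\\
u(x)&=\min\{f'(b)\mid b\in R\cup M,\ x\le b\}.
\end{aligned}
$$

In [6], monotonicity is deduced from the equality of the outputs of these algorithms. Here the deduction runs the other way, through the following property.

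**Definition 3** *Fix a visiting order of $V$. A label function $g$ has earlier donors if, for every $x\in S$:*

*a) if $g(x)>f(x)$, then $g(x)=g(a)$ for some $a$ visited before $x$ with $(a,x)\in E$;*

*b) if $g(x)<f(x)$, then $g(x)=g(b)$ for some $b$ visited before $x$ with $(x,b)\in E$.*

Such a function agrees with $f$ on $M$. By construction, the output of Algorithm 2 has earlier donors. So does the output of Algorithm 1, for any order that visits first $A$, then $U$, then $D$.

**Theorem 2** *For every visiting order, the output $f'$ of Algorithm 2 is monotone.*

**Proof** Number the instances in the order in which they receive their $f'$-values. If $f'$ has a violation pair, choose one, $(x,y)$, with the smallest sum of numbers. Then $x$ was not raised and $y$ was not lowered, since otherwise passing to a donor would reduce the sum. So (3) holds and $(x,y)\in E$.

If $y$ was visited after $x$, then $\ell'(y)\ge f'(x)>f(y)$, so $f'(y)=\ell'(y)\ge f'(x)$. If $x$ was visited after $y$, then $u'(x)\le f'(y)<f(x)$. As $x$ was not raised, this gives $f'(x)=u'(x)\le f'(y)$. Both cases contradict (3). □

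**Theorem 3** *Fix a visiting order of $V$. If $g$ is monotone and has earlier donors, then the Borders algorithm and the naive borders algorithm, run in this order, both return $g$.*

**Proof** Consider either algorithm. It agrees with $g$ on $M$. Assume that it has agreed with $g$ up to the visit of $x$, and let $L$ and $H$ be its lower and upper border at $x$. Monotonicity of $g$ gives $L\le g(x)\le H$. If $f(x)<g(x)$, the donor of $x$ shows that $L=g(x)$, and the first rule applies. If $f(x)>g(x)$, the donor shows that $H=g(x)$, and the second rule applies. If $f(x)=g(x)$, the third rule applies. In each case $x$ receives the label $g(x)$. □

Taking for $g$ the output of Algorithm 2 shows that the Borders and naive borders algorithms agree when they use the same order. This is Theorem 2 of [6]. Taking for $g$ the output of Algorithm 1 shows that the Antichain and Borders algorithms agree when they use the same order. This is Theorem 3 of [6].

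## 5 The runtime complexity of the algorithms

Constructing $G$ takes $O(n^2)$ comparisons of instances and labels, where $n=|S|$. Once $G$ is available as adjacency lists, Algorithm 2 inspects each arc at most twice. The same is true of Algorithm 1 when $A$ is given. With unit-cost label comparisons, both therefore relabel $V$ in time $O(|V|+|E|)$. A maximum antichain can be found in time $O(|V|^3)$ by network flow, as discussed in [6]. None of the proofs above depends on how the antichain is found.

## 6 Conclusion

The correctness and optimality of the Antichain algorithm have been proved for every finite data set with totally ordered labels, duplicates included, and for every choice of a maximum antichain. Monotonicity requires only the passage to donors, inequality (3), and the definitions of a maximum and a minimum. The naive and Borders algorithms play no part in that proof. The agreement between the algorithms follows afterwards, because a visiting order admits only one monotone labeling with earlier donors.
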